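# Exact minimax risk for linear regression with log-concave noise, and Gaussian marginals of posterior distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random-design linear regression over the full linear class when the dimension $d$ is proportional to the sample size $n$. For Gaussian noise, least squares is minimax under every covariate distribution. We determine the minimax risk, up to $o(1)$, for every log-concave noise density. The covariates need only satisfy a small-ball condition and a near-orthogonality condition on two independent copies; bounded moments of any order $p>2$ for linear marginals imply the latter. The risk is $\mathrm{Tr}(P^{-1})/n$, where $P$ solves a matrix equation in which each observation contributes the Fisher information of the noise convolved with a Gaussian of covariate-dependent variance. For non-Gaussian noise, this risk lies strictly between the Cramér–Rao bound and the risk of least squares.

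The main tool is a central limit theorem: a measure satisfying a Poincaré inequality has nearly Gaussian marginals along most directions drawn from any incoherent distribution. Applied to the posterior, it replaces the independence or invariance assumptions usually placed on the design.

## 1. Introduction

Let $X$ be a random vector in $\mathbf R^d$ with distribution $P_X$, and let
$$Y=\langle\beta^*,X\rangle+\xi .$$
The noise $\xi$ is independent of $X$ and has a known centered density $f$ of variance $\sigma^2$. Prediction is invariant under linear changes of covariates, so we assume that $\mathbb E[XX^\top]=I_d$. The excess prediction risk of $\beta$ is then $\|\beta-\beta^*\|^2$. Given $n$ i.i.d. copies of $(X,Y)$, the minimax risk over the full linear class is
$$\mathcal M_n=\inf_{\hat\beta_n}\ \sup_{\beta^*\in\mathbf R^d}\mathbb E\|\hat\beta_n-\beta^*\|^2 .$$

Write $\hat\Sigma_n=n^{-1}\sum_iX_iX_i^\top$. For Gaussian noise, Mourtada [22] proved that $\mathcal M_n=\sigma^2\,\mathbb E\,\mathrm{Tr}(\hat\Sigma_n^{-1})/n$ for every non-degenerate design, and expressed this quantity through leverage scores. For a general density, with Fisher information $\mathcal I(0)\in(0,\infty]$, the information inequality and the risk of least squares give
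$$\frac{\mathbb E\,\mathrm{Tr}(\hat\Sigma_n^{-1})}{n\,\mathcal I(0)}\ \le\ \mathcal M_n\ \le\ \frac{\sigma^2\,\mathbb E\,\mathrm{Tr}(\hat\Sigma_n^{-1})}{n}.\tag{1}$$
In regular models of fixed dimension, the left side is the classical efficiency bound. We ask what replaces it in the regime $d/n\to\gamma\in(0,1)$ considered by Huber [14], and how the answer depends on $P_X$.

For $v>0$, let $\mathcal I(v)$ be the Fisher information of $\xi+\sqrt vZ$, where $Z$ is an independent standard Gaussian variable. We show that
$$\mathcal M_n=\frac{\mathrm{Tr}(P^{-1})}{n}+o(1),\qquad\text{where}\qquad P=\mathbb E\Big[\mathcal I\Big(\frac{X^\top P^{-1}X}{n}\Big)XX^\top\Big].\tag{2}$$
The equation has a simple reading. The other observations predict $\langle\beta^*,X\rangle$ up to a Gaussian error of variance $X^\top P^{-1}X/n$. This error adds to the noise, and the observation at $X$ contributes only the Fisher information of the sum.

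### 1.1 Summary of contributions

Our results on regression appear in Section 2.

1. We prove (2) for every log-concave $f$, including Laplace, logistic, uniform and one-sided exponential noise (Theorem 1). The risk is attained by the Pitman estimator, which does not use $P_X$. Its prediction errors are asymptotically Gaussian, with explicit variance.
2. Neither inequality in (1) is asymptotically sharp unless $f$ is Gaussian (Corollary 1).
3. If $\|X\|^2/d\to1$ in probability, the risk is the same as for Gaussian covariates (Corollary 2). We also identify the infimum of the limiting risk over all designs in our class (Corollary 3).

They rest on two results stated in Section 3.

4. We prove a central limit theorem for marginals of a measure satisfying a Poincaré inequality, along random directions whose law is otherwise nearly arbitrary (Theorem 2).
5. Under a Gaussian prior, we obtain a variational formula for the mutual information, with a $d\times d$ matrix as order parameter (Theorem 3).

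### 1.2 Related work

The risk of convex M-estimators in the proportional regime was derived by El Karoui, Bean, Bickel, Lim and Yu [11]. Proofs were given by Donoho and Montanari [9] for Gaussian designs, and by El Karoui [10] for scalar multiples of vectors with independent coordinates. The additional Gaussian noise that appears in (2) was discovered in this line of work. For Gaussian covariates and log-concave noise, Bean, Bickel, El Karoui and Yu [3] found that the best risk among convex M-estimators solves $v\mathcal I(v)=\gamma$. This is the scalar case of (2).

Optimality among all estimators has been studied through the Bayes risk. Reeves and Pfister [25] treat Gaussian design and noise. Barbier, Krzakala, Macris, Miolane and Zdeborová [1] treat general channels and designs with independent entries, and for such designs the value in Corollary 2 is the one suggested by their formula. Other results cover rotationally invariant designs with Gaussian noise [19], or transfer Gaussian formulas for empirical risk minimizers when the relevant marginals of $X$ are asymptotically Gaussian [21]. The recent papers [28, 29] describe given convex estimators under non-Gaussian designs.

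We assume no independence or invariance within $X$, no normality of its marginals, and no concentration of its quadratic forms. To our knowledge, the minimax constant was not known at this level of generality for any non-Gaussian noise. For Gaussian noise, (2) is a resolvent equation of a type familiar in random matrix theory (see e.g. [20]). Our concern is the non-Gaussian case, where the optimal estimator is nonlinear.

Approximate normality of marginals along uniformly random directions goes back to Sudakov [27] and Diaconis and Freedman [8]. See Klartag [16] for log-concave measures, and Hall and Li [13] for approximate linearity of conditional means. Jiang, Lee and Vempala [15] consider log-concave random directions. In Theorem 2 the directions may be discrete and highly structured. Its proof is in the spirit of second-order Poincaré inequalities [6].

We also borrow the adaptive interpolation of Barbier and Macris [2] and the Wasserstein continuity of entropy of Polyanskiy and Wu [24]. Lemma 2 is a form of approximate conservation of variance in the sense of Chen and Eldan [7].

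**Notation.** Limits are taken as $n\to\infty$. The dimension $d$ and the law $P_X$ depend on $n$, while $f$ is fixed. We write $h$ for differential entropy, $\mathrm{MI}$ for mutual information, $W_1$ for the Wasserstein distance, and $\|\cdot\|_F$ for the Frobenius norm. The symbols $X'$ and $x'$ denote independent copies of $X$ and $x$. A density is $\lambda$-strongly log-concave if its product with $e^{\lambda\|b\|^2/2}$ is log-concave.

## 2. Exact minimax analysis under log-concave noise

From now on, $f$ is log-concave. Define
$$J(v)=v\,\mathcal I(v),\qquad \phi(v)=h(\xi+\sqrt vZ)-h(\xi).$$

**Fact 1.**

- (a) $\mathcal I$ is continuous and nonincreasing on $(0,\infty)$, and $1/(\sigma^2+v)\le\mathcal I(v)\le1/v$. The function $\phi$ is continuous and concave on $[0,\infty)$, with $\phi(0)=0$ and $\phi'=\mathcal I/2$.
- (b) $J$ is strictly increasing, with $J(0+)=0$ and $J(\infty)=1$.
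- (c) For $v>0$, the density $f_v$ of $\xi+\sqrt vZ$ satisfies $(-\log f_v)''>0$ everywhere.

The proof is in Section 4.1.

### 2.1 Assumptions on the design

**Assumption 1 (Incoherence).** For every $\varepsilon>0$, $\ n\,\mathbb P(|\langle X,X'\rangle|>\varepsilon n)\to0$.

**Assumption 2 (Small-ball condition).** There are $C_0\ge1$ and $\alpha\in(0,1]$, independent of $n$, such that $\mathbb P(|\langle\theta,X\rangle|\le t)\le(C_0t)^\alpha$ for all unit vectors $\theta$ and all $t>0$.

Assumption 2 is the condition used in [22] to keep the minimax risk finite.

Assumption 1 is weaker than the $L^2$–$L^4$ equivalence used there. Indeed, suppose that $\mathbb E|\langle\theta,X\rangle|^p\le\kappa$ for some $p>2$ and all unit $\theta$. Then $\mathbb E|\langle X,X'\rangle|^p\le\kappa\,\mathbb E\|X\|^p\le\kappa^2d^{p/2}$, so the quantity in Assumption 1 is $O(n^{1-p/2})$ when $d=O(n)$.

For example, both assumptions hold for arbitrary isotropic mixtures of centered log-concave laws whose covariances are bounded above and below.

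### 2.2 The minimax risk

For $P\succ0$, define
$$T(P)=\mathbb E\big[\mathcal I(X^\top P^{-1}X/n)\,XX^\top\big],$$
where the integrand is $0$ when $X=0$. The integrand is at most $nP$ by Fact 1(a), so $T$ is finite and continuous. The Pitman estimator [17] is
$$\hat\beta_n^{\rm P}=\frac{\int\beta\prod_if(Y_i-\langle\beta,X_i\rangle)\,d\beta}{\int\prod_if(Y_i-\langle\beta,X_i\rangle)\,d\beta}.$$
The law of its error does not depend on $\beta^*$.

**Theorem 1.** *Let $f$ be log-concave, let $d/n\to\gamma\in(0,1)$, and grant Assumptions 1 and 2. For all large $n$, the equation $P=T(P)$ has a unique positive definite solution $P_n$, and*
$$\mathcal M_n=\frac{\mathrm{Tr}(P_n^{-1})}n+o(1),\qquad \mathbb E\|\hat\beta_n^{\rm P}-\beta^*\|^2=\frac{\mathrm{Tr}(P_n^{-1})}n+o(1).$$
*These quantities are bounded away from $0$ and $\infty$. Moreover, if $X\sim P_X$ is independent of the sample and $q_n(X)=X^\top P_n^{-1}X/n$, then*
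$$\mathbb E\,W_1\Big(\mathrm{Law}\big(\langle\hat\beta_n^{\rm P}-\beta^*,X\rangle\,\big|\,X\big),\ \mathcal N(0,q_n(X))\Big)\to0.\tag{3}$$

### 2.3 Generalized leverage and consequences

Multiplying $P_n=T(P_n)$ by $P_n^{-1}$ and taking traces gives the first of the two relations
$$\mathbb E\,J(q_n(X))=\frac dn,\qquad \mathcal M_n=\mathbb E\,q_n(X)+o(1).\tag{4}$$
Thus $\ell=J(q_n(X))\in[0,1)$ acts as a leverage score. Its mean is $d/n$, and the risk is $\mathbb E\,J^{-1}(\ell)+o(1)$. For Gaussian noise, $J^{-1}(\ell)=\sigma^2\ell/(1-\ell)$, which is the function in [22, Theorem 2].

The following corollaries hold under the assumptions of Theorem 1.

**Corollary 1.** *If $f$ is not Gaussian, then for large $n$ both gaps in (1) are bounded below by a positive constant.*

**Corollary 2 (Universality).** *If $\|X\|^2/d\to1$ in probability, then $\mathcal M_n\to J^{-1}(\gamma)$.*

**Corollary 3 (Easiest designs).** *Let $\bar J$ be the least concave majorant of $J$ on $[0,\infty)$. Then $\liminf\mathcal M_n\ge\bar J^{-1}(\gamma)$. This value is the infimum of $\liminf\mathcal M_n$ over all sequences of designs satisfying Assumptions 1 and 2.*

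In particular, Gaussian covariates are asymptotically the easiest in this class exactly when $J$ and $\bar J$ agree at $J^{-1}(\gamma)$.

## 3. Posterior distributions along incoherent directions

### 3.1 A central limit theorem

**Theorem 2.** *Let $b$ be a centered random vector in $\mathbf R^d$ with covariance $\Gamma$, such that $\mathrm{Var}\,g(b)\le\mathbb E\|\nabla g(b)\|^2$ for all smooth $g$. Let $x$ be independent of $b$, with $\|x\|\le1$ and $\mathbb E[xx^\top]\preceq I_d/d$. Set $\Delta=d\,\mathbb E|\langle x,x'\rangle|^3$. Then, for every $t\in\mathbf R$,*
$$\mathbb E_x\Big|\mathbb E_b\,e^{it\langle x,b\rangle}-e^{-t^2x^\top\Gamma x/2}\Big|\le|t|^{13/6}\Delta^{1/12}.$$
*Consequently, there is a universal function $\omega$ with $\omega(0+)=0$ such that*
$$\mathbb E_x\,W_1\big(\mathrm{Law}(\langle x,b\rangle\mid x),\,\mathcal N(0,x^\top\Gamma x)\big)\le\omega(\Delta).$$

If $x$ is uniform on an orthonormal basis, then $\Delta=1$, and product measures show that normality can fail. Theorem 2 says that $\Delta=o(1)$ is enough.

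### 3.2 Mutual information and posterior covariance

We rescale by setting $x_i=X_i/\sqrt n$ and $b=\sqrt n\,\beta^*$. Then $Y_i=\langle x_i,b\rangle+\xi_i$ and $\mathbb E[xx^\top]=I_d/n$.

Give $b$ the prior $\mathcal N(0,D^{-1})$. Let $\bar\Gamma(k,D)$ be the expected posterior covariance after $k$ observations, and define
$$H(k,D)=\tfrac12\log\det D+\mathrm{MI}(b;Y_1,\dots,Y_k\mid x_1,\dots,x_k).$$
With $\Psi(Q)=\mathbb E\,\phi(x^\top Qx)$, define also
$$G(D)=\min_{Q\succ0}\Big\{n\Psi(Q)+\tfrac12\big(\mathrm{Tr}(DQ)-d-\log\det Q\big)\Big\}.\tag{5}$$
By Lemma 1 below, the minimizer $Q_D$ is unique and is characterized by $Q_D^{-1}=D+T(Q_D^{-1})$.

**Theorem 3.** *Let $f$ be log-concave, let $d/n$ be bounded, and grant Assumption 1. For every $\lambda>0$, uniformly over $D\succeq\lambda I_d$,*
$$H(n,D)=G(D)+o(n),\qquad\|\bar\Gamma(n,D)-Q_D\|_F^2=o(n).$$

**Remark 1.** In Theorem 3, convergence to $0$ in Assumption 1 cannot be relaxed to boundedness. Take $X$ uniform on $\{\sqrt d\,e_j\}_{j\le d}$, standard Gaussian noise, $D=\lambda I_d$ and $d/n\to\gamma\in(0,1)$. A fraction $e^{-1/\gamma}+o(1)$ of the coordinates is never observed, so $\mathrm{Tr}\,\bar\Gamma(n,D)/n\ge\gamma e^{-1/\gamma}/\lambda-o(1)$. On the other hand, $\mathrm{Tr}\,Q_D/n\le\gamma/(1-\gamma)+o(1)$ for every $\lambda$.

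**Idea of the proof.** The information in a new observation depends on the posterior law of $\langle x,b\rangle$. The posterior satisfies a Poincaré inequality, so this law is nearly Gaussian by Theorem 2. Its variance $x^\top\Gamma x$ need not concentrate as a function of $x$. We show instead that, for most $x$, it concentrates as a function of the sample. The observations can then be exchanged one at a time for deterministic increments of the prior precision, which leads to (5).

## 4. Proofs of Theorems 2 and 3

### 4.1 Preliminaries

We use three standard results.

**(BL)** *Brascamp–Lieb inequality* [4]. Suppose $b$ has density proportional to $e^{-b^\top Db/2}$ times a log-concave function, with $D\succ0$. Then $\mathrm{Var}\,g(b)\le\mathbb E[\nabla g^\top D^{-1}\nabla g]$. In particular, $\mathrm{Cov}(b)\preceq D^{-1}$.

**(GC)** *Gaussian channel identities* [12, 23, 26]. Let $U$ have finite fourth moments, let $Z$ be an independent standard Gaussian vector, and set $\Gamma_S=\mathrm{Cov}(U\mid S^{1/2}U+Z)$. At $S\succ0$, the derivatives in a symmetric direction $B$ are
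$$\partial_B\,\mathrm{MI}(U;S^{1/2}U+Z)=\tfrac12\mathbb E\,\mathrm{Tr}(B\Gamma_S),\qquad\partial_B\,\mathbb E\,\mathrm{Tr}(B\Gamma_S)=-\mathbb E\,\mathrm{Tr}(B\Gamma_SB\Gamma_S).$$
Also, $\mathbb E\,\Gamma_S\to\mathrm{Cov}(U)$ as $S\to0$.

**(EC)** *Continuity of entropy.* If $\zeta$ is independent of $\xi$ and has finite variance, then $h(\xi+\tau\zeta)\to h(\xi)$ as $\tau\to0$. Indeed, $h(\xi+\tau\zeta)\ge h(\xi)$, and relative entropy with respect to a Gaussian is weakly lower semicontinuous.

We will also use the following observation. Suppose that $b$ satisfies the Poincaré inequality with constant $1/\lambda$, and that $x$ is independent of $b$ with $\mathbb E[xx^\top]\preceq I_d/N$. Then $\|\mathbb E_x[s(x)x]\|^2\le\mathbb E[s(x)^2]/N$ for every scalar function $s$. Hence, for functions $k_x:\mathbf R\to\mathbf R$ whose Lipschitz constants are square-integrable in $x$,
$$\mathrm{Var}_b\big(\mathbb E_x\,k_x(\langle x,b\rangle)\big)\le\frac{\mathbb E[k_x'(\langle x,b\rangle)^2]}{\lambda N}.\tag{6}$$

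*Proof of Fact 1.* Part (a) follows from de Bruijn's identity, the Cramér–Rao inequality, the decrease of Fisher information under convolution, and (EC).

Let $V(y)=\mathrm{Var}(\xi\mid\xi+\sqrt vZ=y)>0$. The conditional law is $1/v$-strongly log-concave, so it is the image of $\mathcal N(0,v)$ under a nondecreasing $1$-Lipschitz map [5]. Therefore $V(y)\le v$, with equality only if this map is a translation. That would make $\log f$ affine on $\mathbf R$, which is impossible. Since $(-\log f_v)''=(1-V/v)/v$, part (c) follows.

Averaging the last identity gives $J(v)=1-s\,\mathbb EV$, where $s=1/v$. By (GC), $\frac{d}{ds}(s\,\mathbb EV)=\mathbb E[V(1-sV)]>0$, so $J$ is strictly increasing. Finally, $\int_0^1J(v)\,dv/v=2\phi(1)<\infty$ forces $J(0+)=0$, and (a) gives $J(\infty)=1$. ∎

**Lemma 1.** *Let $D\succeq0$ and $P,P'\succ0$. If $P\preceq D+T(P)$ and $P'\succeq D+T(P')$, then $P\preceq P'$. If $D\succ0$, then (5) has a unique minimizer $Q_D$, and $Q_D^{-1}$ is the unique solution of $P=D+T(P)$.*

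*Proof.* The map $T$ preserves the semidefinite order, because $\mathcal I$ is nonincreasing. For $s>1$ and $q=X^\top P^{-1}X/n$,
$$sT(P)-T(sP)=\mathbb E\Big[\frac sq\big(J(q)-J(q/s)\big)XX^\top\Big]\succ0.\tag{7}$$
Let $s$ be minimal such that $P\preceq sP'$. If $s>1$, then $P\preceq D+T(sP')\prec sP'$, a contradiction. This proves the first claim.

Since $\Psi\ge0$, the function in (5) tends to infinity at the boundary of the positive cone and at infinity. It therefore has a minimizer. The first-order condition is $Q^{-1}=D+T(Q^{-1})$, and the first claim gives uniqueness. ∎

Existence of a minimizer and the first-order condition do not require isotropy. They imply $Q_D\preceq D^{-1}$.

Finally, we record how $H$ depends on $D$. We have $H(k,D)=\frac d2\log(2\pi e)-h(b\mid\text{data})$. An additional observation $S^{1/2}b+Z$ turns the prior into a Gaussian of precision $D+S$ with a random center. By translation invariance, the center affects neither the conditional entropy nor the law of the posterior covariance.

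Start from a prior of precision smaller than $\lambda I_d$, and apply (GC) conditionally on the data. Together with (BL), this shows that whenever $D\succeq\lambda I_d$ and $D+B\succeq\lambda I_d$,
$$\Big|H(k,D+B)-H(k,D)-\tfrac12\mathrm{Tr}\big(B\bar\Gamma(k,D)\big)\Big|\le\frac{\|B\|_F^2}{4\lambda^2}.\tag{8}$$
This holds for any log-concave noise and any design with finite second moments.

### 4.2 Proof of Theorem 2

Let $F:\mathbf R\to\mathbf R$ be smooth, with $|F'|\le1$ and $|F''|\le t$. Put
$$a_x=\mathbb E_bF'(\langle x,b\rangle),\qquad g_x(b)=F(\langle x,b\rangle)-a_x\langle x,b\rangle,\qquad w_x(b)=F'(\langle x,b\rangle)-a_x .$$
Then $\nabla g_x=w_x\,x$, $\ \mathbb E_bw_x=0$ and $\mathbb E_bw_x^2\le1$. The defect in Gaussian integration by parts is the vector
$$N(x)=\mathrm{Cov}_b(b,g_x(b))=\mathbb E_b[b\,F(\langle x,b\rangle)]-a_x\Gamma x .$$
We bound it using the three kernels
$$K_1=\langle N(x),N(x')\rangle,\qquad K_2=\langle x,x'\rangle,\qquad K_3=\mathbb E_b[w_xw_{x'}].$$

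Since $\Gamma\preceq I_d$, we have $\|\mathrm{Cov}(b,g)\|^2\le\mathrm{Var}\,g$ for every $g$. Thus $\|N(x)\|\le1$. By (6), also $\|\mathbb E_x[c(x)N(x)]\|^2\le\mathbb E[c^2]/d$ for every $c\in L^2$, which means that $\mathbb E[NN^\top]\preceq I_d/d$. It follows that
$$\mathbb E|K_1|^3\le\mathbb EK_1^2\le1/d .$$

The kernel $K_3$ is positive semidefinite and bounded by $1$, so the associated integral operator has trace at most $1$. By (6), $\mathrm{Var}_b(\mathbb E_x[c(x)w_x])\le t^2\,\mathbb E[c^2]/d$, so this operator has norm at most $t^2/d$. Hence
$$\mathbb E|K_3|^3\le\mathbb EK_3^2\le t^2/d .$$

Now apply the Cauchy–Schwarz, Poincaré and Hölder inequalities in turn:
$$\begin{aligned}
\mathbb E_x\|N(x)\|^2&=\sum_{j=1}^d\mathrm{Cov}_b\big(b_j,\mathbb E_x[N_j(x)g_x(b)]\big)\\
&\le\Big(d\sum_{j=1}^d\mathbb E_b\big\|\mathbb E_x[N_j(x)w_x(b)\,x]\big\|^2\Big)^{1/2}\\
&=\big(d\,\mathbb E[K_1K_2K_3]\big)^{1/2}\le t^{1/3}\Delta^{1/6}.
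\end{aligned}\tag{9}$$

Let $\chi_x(t)=\mathbb E_be^{it\langle x,b\rangle}$ and $v_x=x^\top\Gamma x$. For $t>0$, the choice $F(u)=e^{itu}/t$ gives
$$\chi_x'(t)+tv_x\chi_x(t)=it\langle x,N(x)\rangle .$$
Applying (9) to the real and imaginary parts of $F$ yields $\mathbb E_x|\chi_x'(t)+tv_x\chi_x(t)|\le2t^{7/6}\Delta^{1/12}$. The first claim follows, since
$$|\chi_x(t)-e^{-t^2v_x/2}|\le\int_0^t|\chi_x'(s)+sv_x\chi_x(s)|\,ds .$$

For the second claim, note that the laws on $\mathbf R$ with second moment at most $1$ form a compact set for $W_1$. On this set, $\varrho(\mu,\nu)=\int|\hat\mu(t)-\hat\nu(t)|e^{-t^2}dt$ is a continuous metric. So for each $\varepsilon>0$ there is $C_\varepsilon$ such that $W_1\le\varepsilon+C_\varepsilon\varrho$. It remains to average over $x$. ∎

### 4.3 Concentration of posterior variances

In this subsection and the next, the model is *regular* in the following sense. The noise is log-concave, $d/n$ is bounded, and for fixed $L,\tau>0$,
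$$\|x\|\le L,\qquad\mathbb E[xx^\top]\preceq I_d/n,\qquad n\,\mathbb E|\langle x,x'\rangle|^3\to0,\qquad|(\log f)'|\le1/\tau .\tag{10}$$
Constants $C$ may depend on $L,\tau,\lambda$ and $\sup d/n$.

**Lemma 2.** *Let $b$ be $\lambda$-strongly log-concave and let $Y=\langle x,b\rangle+\xi$, with $b,x,\xi$ independent. For square-integrable $g$, set $\hat g=\mathbb E[g(b)\mid x,Y]-\mathbb Eg(b)$. Then*
$$\mathbb E\,\hat g^2\le\frac{\mathrm{Var}\,g(b)}{\lambda\tau^2n}.$$
*Moreover, $m=\mathbb E[b\mid x,Y]-\mathbb Eb$ satisfies $\|m\|\le L/(\lambda\tau)$ and $\mathbb E[mm^\top]\preceq I_d/(\lambda^2\tau^2n)$.*

*Proof.* For a bounded function $a(x,y)$, let $k_x(u)=\int a(x,y)f(y-u)\,dy$. Then $k_x'(u)^2\le\tau^{-2}\int a(x,y)^2f(y-u)\,dy$. By (6),
$$\mathbb E[\hat g\,a(x,Y)]=\mathrm{Cov}\big(g(b),\mathbb E_xk_x(\langle x,b\rangle)\big)\le\Big(\mathrm{Var}\,g(b)\cdot\frac{\mathbb E\,a(x,Y)^2}{\lambda\tau^2n}\Big)^{1/2}.$$
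Taking the supremum over $a$ gives the first claim. Applied to linear $g$, it gives the bound on $\mathbb E[mm^\top]$.

For the bound on $\|m\|$, tilt the law of $b$ by $f(Y-\langle x,b\rangle)^s$, where $0\le s\le1$. Each tilted law is $\lambda$-strongly log-concave. The derivative in $s$ of its mean is the covariance of $b$ with an $(L/\tau)$-Lipschitz function. By (BL), this has norm at most $L/(\lambda\tau)$. ∎

**Lemma 3.** *Let $\nu_x$ be the centered posterior law of $\langle x,b\rangle$ after $k$ observations, where $x$ is a fresh covariate. Uniformly over $k\le n$ and $D\succeq\lambda I_d$,*
$$\mathbb E\,W_1\big(\nu_x,\ \mathcal N(0,x^\top\bar\Gamma(k,D)x)\big)\to0 .$$

*Proof.* Let $\Gamma\preceq I_d/\lambda$ be the posterior covariance. We may assume that $L^2\ge d/n$. Conditionally on the data, apply Theorem 2 to $x/L$ and to the centered posterior multiplied by $\sqrt\lambda$. This proves the claim with $\Gamma$ in place of $\bar\Gamma$. Since $W_1(\mathcal N(0,v),\mathcal N(0,v'))\le|v-v'|^{1/2}$, it remains to prove that
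$$\mathbb E_x\mathrm{Var}(x^\top\Gamma x\mid x)\to0.\tag{11}$$

We first show that, for every deterministic symmetric matrix $A$,
$$\mathrm{Var}\,\mathrm{Tr}(A\Gamma)\le C\|A\|_F^2.\tag{12}$$
Let $Z=-D^{1/2}b$, a standard Gaussian vector. After translation by $-b$, the posterior has density proportional to
$$c\mapsto\exp\big(-\tfrac12c^\top Dc+\langle D^{1/2}Z,c\rangle\big)\prod_{i\le k}f(\xi_i-\langle x_i,c\rangle).$$
So $U=\mathrm{Tr}(A\Gamma)$ is a function of the independent variables $Z,(x_1,\xi_1),\dots,(x_k,\xi_k)$. Let $U_i$ be the same quantity computed without observation $i$. The Efron–Stein and Gaussian Poincaré inequalities give
$$\mathrm{Var}\,U\le\mathbb E\|\nabla_ZU\|^2+\sum_{i\le k}\mathbb E(U-U_i)^2 .$$

For a $\lambda$-strongly log-concave law with mean $\mu$, write $g(c)=(c-\mu)^\top A(c-\mu)$. By (BL), $\mathrm{Var}\,g\le4\|A\|_F^2/\lambda^2$. We use this twice.

First, for the full posterior, $\nabla_ZU=D^{1/2}\mathrm{Cov}(c,g(c))$. Since $D^{1/2}\Gamma D^{1/2}\preceq I_d$, we get $\|\nabla_ZU\|^2\le4\|A\|_F^2/\lambda^2$.

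Second, condition on all observations except the $i$-th, and apply Lemma 2 to the corresponding posterior and its function $g$. In the notation of that lemma, $U-U_i=\hat g-m^\top Am$. Therefore
$$\mathbb E(U-U_i)^2\le2\,\mathbb E\hat g^2+2\,\mathbb E\big[\|m\|^2\|Am\|^2\big]\le C\|A\|_F^2/n .$$
This proves (12).

Let $\mathcal C$ be the covariance operator of $\Gamma$ on the Euclidean space of symmetric matrices. Its norm is at most $C$ by (12), and its trace is at most $d/\lambda^2$. So its squared Hilbert–Schmidt norm is at most $Cd$. The operator $\mathcal K=\mathbb E[(xx^\top)\otimes(xx^\top)]$ has squared Hilbert–Schmidt norm $\mathbb E\langle x,x'\rangle^4\le L^2\,\mathbb E|\langle x,x'\rangle|^3$. The left side of (11) equals
$$\mathrm{Tr}(\mathcal C\mathcal K)\le C\big(d\,\mathbb E|\langle x,x'\rangle|^3\big)^{1/2}\to0 .\qquad∎$$

### 4.4 Interpolation

If $u$ is independent of $\xi$, the log-density of $u+\xi$ is $1/\tau$-Lipschitz. Bounding entropy by cross-entropy, in both directions, gives
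$$|h(u+\xi)-h(u'+\xi)|\le W_1(\mathrm{Law}\,u,\mathrm{Law}\,u')/\tau .$$
By the chain rule, $H(k+1,D)-H(k,D)$ is the average of $h(u+\xi)-h(\xi)$ with $u\sim\nu_x$. Lemma 3 therefore yields
$$H(k+1,D)-H(k,D)=\Psi(\bar\Gamma(k,D))+o(1),\tag{13}$$
uniformly over $k<n$ and $D\succeq\lambda I_d$.

Let $B(Q)=\mathbb E[\mathcal I(x^\top Qx)xx^\top]$. Since $\mathcal I\le\tau^{-2}$, we have $0\preceq B(Q)\preceq I_d/(\tau^2n)$. By concavity of $\phi$,
$$\Psi(Q')-\tfrac12\mathrm{Tr}(B(Q)Q')\le\Psi(Q)-\tfrac12\mathrm{Tr}(B(Q)Q)\qquad\text{for all }Q,Q'\succ0.\tag{14}$$

Take deterministic matrices $0\preceq B_k\preceq I_d/(\tau^2n)$ for $0\le k<n$, so that $\|B_k\|_F^2=O(1/n)$. Set
$$D_n=D,\qquad D_k=D_{k+1}+B_k,\qquad\bar\Gamma_k=\bar\Gamma(k,D_{k+1}).$$
By (8) and (13),
$$H(k+1,D_{k+1})-H(k,D_k)=\Psi(\bar\Gamma_k)-\tfrac12\mathrm{Tr}(B_k\bar\Gamma_k)+o(1).$$
Summing over $k$ gives, uniformly in the choice of the $B_k$,
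$$H(n,D)=\tfrac12\log\det D_0+\sum_{k<n}\Big(\Psi(\bar\Gamma_k)-\tfrac12\mathrm{Tr}(B_k\bar\Gamma_k)\Big)+o(n).\tag{15}$$

*Upper bound.* Fix $Q\succ0$ and choose $B_k=B(Q)$ for all $k$. Apply (14) with $Q'=\bar\Gamma_k$, and use $\log\det D_0\le\mathrm{Tr}(D_0Q)-d-\log\det Q$. Since $D_0=D+nB(Q)$, the right side of (15) is at most the expression in braces in (5), plus $o(n)$. Hence $H(n,D)\le G(D)+o(n)$.

*Lower bound.* Choose $B_k=B(\bar\Gamma_k)$, successively for $k=n-1,\dots,0$. This is possible because $\bar\Gamma_k$ depends only on $D_{k+1}$. Put $Q=D_0^{-1}$. By (14), the $k$-th term in (15) is at least $\Psi(Q)-\frac12\mathrm{Tr}(B_kQ)$. Since $\sum_kB_k=Q^{-1}-D$,
$$H(n,D)\ge n\Psi(Q)+\tfrac12\big(\mathrm{Tr}(DQ)-d-\log\det Q\big)-o(n)\ge G(D)-o(n).$$
This proves the first claim of Theorem 3 for regular models.

### 4.5 Conclusion of the proof of Theorem 3

Given a general model, define its *$(L,\tau)$-regularization* as follows. Replace $x$ by $\tilde x=x\mathbf 1(\|x\|\le L)$, and replace $\xi$ by $\xi+\tau\zeta$, where $\zeta$ is an independent standard Laplace variable. For every $\varepsilon>0$,
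$$n\,\mathbb E|\langle\tilde x,\tilde x'\rangle|^3\le\varepsilon\,\frac dn+L^6\,n\,\mathbb P(|\langle x,x'\rangle|>\varepsilon).$$
So the regularized model satisfies (10), by Assumption 1. We now bound the effect of the two replacements, for $D\succeq\lambda I_d$.

*Truncation.* The responses are independent given $b$ and the design. Discarding some of them therefore loses at most the sum of their individual mutual informations with $b$, and each of these is at most $\phi(\|x_i\|^2/\lambda)$. Since $\phi(v)/v$ is nonincreasing, $H(n,D)$ decreases by at most
$$n\,\mathbb E\big[\phi(\|x\|^2/\lambda)\mathbf 1(\|x\|>L)\big]\le d\,\phi(L^2/\lambda)/L^2 .$$
The same bound holds for $G(D)$, because the minimizers in (5) satisfy $Q\preceq I_d/\lambda$. Note that $\phi(v)=O(\log v)$ as $v\to\infty$.

*Additional noise.* The mutual information equals the entropy of the responses given the design, minus $nh(\xi)$. Adding independent noise increases that entropy and decreases the mutual information. So $H(n,D)$ decreases by at most $n\,(h(\xi+\tau\zeta)-h(\xi))$. The same argument for a single observation bounds the change in $\phi$, and hence gives the same bound for $G(D)$. This step applies equally to Gaussian $\zeta$.

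Divide by $n$, let $n\to\infty$, and then let $L\to\infty$ and $\tau\to0$. By (EC), this proves the first claim of Theorem 3. The second claim follows from the next lemma. ∎

**Lemma 4.** *Let $\tilde H$ and $\tilde\Gamma$ denote $H(n,\cdot)$ and $\bar\Gamma(n,\cdot)$ for any model with log-concave noise, possibly different from the one defining $G$. If $|\tilde H-G|\le\delta n$ on $\{D\succeq\lambda I_d/2\}$, then for all $D\succeq\lambda I_d$,*
$$\|\tilde\Gamma(D)-Q_D\|_F^2\le32\,\delta n/\lambda^2 .$$

*Proof.* Let $B=\frac{\lambda^2}4(\tilde\Gamma(D)-Q_D)$, whose operator norm is at most $\lambda/4$. By (5), $G(D+B)\le G(D)+\frac12\mathrm{Tr}(BQ_D)$. Combining this with (8), applied with $\lambda/2$, gives
$$\tfrac12\mathrm{Tr}\big(B(\tilde\Gamma(D)-Q_D)\big)-\|B\|_F^2/\lambda^2\le2\delta n .$$
The left side equals $\frac{\lambda^2}{16}\|\tilde\Gamma(D)-Q_D\|_F^2$. ∎

## 5. Proofs from Section 2

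We now grant the assumptions of Theorem 1 and take $n$ large. The task is to let the prior precision tend to zero, uniformly in $n$.

For $\eta\in[0,1]$, consider the log-concave noise $\xi+\sqrt\eta Z$. Its information functions are $\mathcal I_\eta(v)=\mathcal I(v+\eta)$ and $J_\eta(v)=v\,\mathcal I_\eta(v)$. Let $T_\eta$ be the corresponding map. For $\lambda>0$, let $Q_{\lambda,\eta}$ be the solution of
$$Q^{-1}=\lambda I_d+T_\eta(Q^{-1}),\tag{16}$$
and set $r(\lambda,\eta)=\mathrm{Tr}(Q_{\lambda,\eta})/n$.

### 5.1 The equation without a prior

**Lemma 5.** *Equation (16) also has a unique solution $Q_{0,\eta}\succ0$ for $\lambda=0$. The following hold with positive constants independent of $n$ and $\eta$.*

- *(a) $c\le r(0,\eta)\le C$.*
- *(b) $\mathbb E[\mathbf 1(v_1\le x^\top Q_{0,\eta}x\le v_2)XX^\top]\succeq cI_d$ for some $0<v_1<v_2$.*
- *(c) $Q_{\lambda,\eta}\preceq Q_{0,\eta}$ for all $\lambda>0$. For each $s>1$ there is $\lambda_s>0$ such that $Q_{0,\eta}\preceq sQ_{\lambda,\eta}$ for all $\lambda\le\lambda_s$.*

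*Proof.* For any $Q\succ0$, let $q=x^\top Qx$ and $r=\mathbb Eq=\mathrm{Tr}(Q)/n$. The ratio $q/r$ is a convex combination of squares $\langle\theta_j,X\rangle^2$ with unit vectors $\theta_j$. If $q/r\le t$, then the squares that are at most $2t$ carry at least half of the weight. By Markov's inequality and Assumption 2,
$$\mathbb P(q\le tr)\le2(C_0\sqrt{2t})^\alpha .\tag{17}$$

Any solution of (16) satisfies $d/n=\lambda r+\mathbb EJ_\eta(q)$. Since $J_\eta(v)\ge v/(v+\sigma^2+1)$,
$$\frac dn\ge\big(1-2(C_0\sqrt{2t})^\alpha\big)\frac{tr}{tr+\sigma^2+1}.$$
As $\gamma<1$, a small fixed $t$ gives $r\le C$.

By Lemma 1, $Q_{\lambda,\eta}$ increases as $\lambda\downarrow0$. It is bounded, so it converges to a solution of (16) with $\lambda=0$. This solution is unique by Lemma 1. For it, $d/n=\mathbb EJ_\eta(q)\le J(v)+r/v$ for every $v>0$. Since $J(0+)=0$, this gives $r\ge c$ and proves (a).

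By (a), (17), Markov's inequality and Assumption 2, there are constants $v_1,v_2,c$ such that, for each unit $\theta$, the event $\{v_1\le q\le v_2,\ \langle\theta,X\rangle^2\ge2c\}$ has probability at least $1/2$. This proves (b).

For (c), the function $(s/v)(J_\eta(v)-J_\eta(v/s))$ is continuous and positive on $[v_1,v_2]\times[0,1]$. With $P=Q_{0,\eta}^{-1}$, identity (7) and part (b) give $sP-T_\eta(sP)\succeq\lambda_sI_d$ for some $\lambda_s>0$. Lemma 1 then yields $Q_{\lambda,\eta}^{-1}\preceq sP$ for $\lambda\le\lambda_s$. ∎

### 5.2 From Gaussian priors to the flat prior

We need a crude lower-tail bound valid for every $\gamma<1$. For small $\gamma$, [22, Theorem 4] would suffice.

**Lemma 6.** *For $m>d$ and $t>0$, $\ \mathbb P(\lambda_{\min}(\hat\Sigma_m)\le t)\le15^m(2C_0^2t)^{\alpha(m-d)/2}$.*

*Proof.* The matrix $S=m\hat\Sigma_m$ is almost surely invertible. Given the design, draw $\theta\sim\mathcal N(0,S^{-1})$. If $\lambda_{\min}(\hat\Sigma_m)\le t$, then $\|\theta\|\ge t^{-1/2}$ with conditional probability at least $\mathbb P(|Z|\ge\sqrt m)\ge e^{-2m}$.

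By the Cauchy–Binet formula, $\sqrt{\det S}\le\sum_{|K|=d}|\det X_K|$, where $X_K$ has rows $(X_i)_{i\in K}$. The conditional density of $\theta$ is therefore at most
$$\sum_{|K|=d}\frac{|\det X_K|\,e^{-\|X_K\theta\|^2/2}}{(2\pi)^{d/2}}\prod_{i\notin K}e^{-\langle X_i,\theta\rangle^2/2}.$$
In each term, the first factor integrates to at most $1$ and is independent of the remaining rows. If $\mathsf e$ is an independent standard exponential variable, then
$$\mathbb Ee^{-\langle X,\theta\rangle^2/2}=\mathbb P(|\langle X,\theta\rangle|\le\sqrt{2\mathsf e})\le(\sqrt2\,C_0/\|\theta\|)^\alpha .$$
Hence $\mathbb P(\|\theta\|\ge t^{-1/2})\le2^m(2C_0^2t)^{\alpha(m-d)/2}$. The claim follows since $2e^2\le15$. ∎

Set $\varepsilon_0=(1-\gamma)/4$. Let $\Omega$ be the event that $\sum_{i\in K}x_ix_i^\top\succeq t_0I_d$ for every set $K$ of at least $(1-\varepsilon_0)n$ indices. By Lemma 6 and a union bound, $\mathbb P(\Omega^c)\le e^{-n}$ for a small constant $t_0>0$. Integrating Lemma 6 also gives $\mathbb E\,\lambda_{\min}(\hat\Sigma_n)^{-2}\le C$.

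Fix $\eta$. Let $\mathbf A$ be the matrix with rows $x_i$, and let $\boldsymbol\xi\in\mathbf R^n$ be the vector of noises, including their Gaussian components. Define
$$u=\hat\Sigma_n^{-1}\mathbf A^\top\boldsymbol\xi,\qquad z=\boldsymbol\xi-\mathbf Au,\qquad\mathcal G=\sigma(\mathbf A,z).$$
Thus $u$ is the rescaled least squares error and $z$ is the residual vector. Given $\mathcal G$, the vector $u$ has density proportional to $\prod_if_\eta(z_i+\langle x_i,u\rangle)$, where $f_0=f$.

The data are equivalent to $(\mathbf A,z,b+u)$. So the rescaled errors of the Pitman estimator, and of the Bayes estimator for $b\sim\mathcal N(0,I_d/\lambda)$, are respectively
$$e_0=u-\mathbb E[u\mid\mathcal G],\qquad e_\lambda=u-\mathbb E[u\mid\mathcal G,\,b+u].$$
Write $R(\lambda,\eta)=\mathbb E\|e_\lambda\|^2/n$ for $\lambda\ge0$. For $\lambda>0$,
$$R(\lambda,0)\le\mathcal M_n\le R(0,0)\le R(0,\eta).\tag{18}$$
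The first inequality compares a Bayes risk with the minimax risk. The second holds because the Pitman estimator has constant risk. For the third, take $u$ and $\mathcal G$ as defined for the original noise. The Pitman error for the smoothed noise equals $u$ minus a function of $\mathcal G$ and of the added noise, and the added noise is independent of $(u,\mathcal G)$.

**Lemma 7.** *For every $\eta\in(0,1]$ there is $C_\eta$ such that $R(0,\eta)\le R(\lambda,\eta)+C_\eta\lambda+o(1)$ for all $\lambda>0$.*

*Proof.* Let $M=2(\sigma^2+\eta)$ and $E=\{\|\boldsymbol\xi\|^2\le Mn\}$. Given $\mathcal G$, the event $E$ is a convex constraint on $u$. On $E$, at least $(1-\varepsilon_0)n$ coordinates of $\boldsymbol\xi$ have absolute value at most $\sqrt{M/\varepsilon_0}$. By Fact 1(c), $(-\log f_\eta)''$ has a positive lower bound at such points. Hence, on $\Omega$, the law $\pi_E$ of $u$ given $\mathcal G$ and $E$ is $c_\eta$-strongly log-concave for some constant $c_\eta>0$.

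Let $p=\mathbb P(E\mid\mathcal G)$, and let $\mu$ be the mean of $\pi_E$, with $\mu=0$ if $p=0$. Observing $b+u$ is a Gaussian channel for $u$ with $S=\lambda I_d$. By (GC) and (BL), on $\Omega$,
$$\mathbb E[\|e_\lambda\|^2\mid\mathcal G]\ge p\,\big(\mathrm{Tr}\,\mathrm{Cov}(\pi_E)-\lambda d/c_\eta^2\big).$$
On the other hand,
$$\mathbb E[\|e_0\|^2\mid\mathcal G]\le\mathbb E[\|u-\mu\|^2\mid\mathcal G]=p\,\mathrm{Tr}\,\mathrm{Cov}(\pi_E)+\mathbb E[\|u-\mu\|^2\mathbf 1_{E^c}\mid\mathcal G].$$

On $\Omega$ we have $\|u\|^2\le\|\boldsymbol\xi\|^2/t_0$ and $\|\mu\|^2\le Mn/t_0$. So the expectation over $\Omega$ of the last term is at most $4t_0^{-1}\mathbb E[\|\boldsymbol\xi\|^2\mathbf 1_{E^c}]$. This is $o(n)$ by the law of large numbers in $L^1$. Finally,
$$\mathbb E[\|e_0\|^2\mathbf 1_{\Omega^c}]\le(\sigma^2+\eta)\,d\ \mathbb E[\lambda_{\min}(\hat\Sigma_n)^{-1}\mathbf 1_{\Omega^c}]=o(n).\qquad∎$$

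### 5.3 Proof of Theorem 1

Lemma 5 gives existence and uniqueness of $P_n=Q_{0,0}^{-1}$, and shows that $r(0,0)=\mathrm{Tr}(P_n^{-1})/n$ is bounded away from $0$ and $\infty$.

**The risk.** For fixed $\lambda>0$ and $\eta\ge0$, Theorem 3 gives
$$R(\lambda,\eta)=r(\lambda,\eta)+o(1).\tag{19}$$
By Section 4.5, Lemma 4 also applies with $\tilde H$ taken from the smoothed noise, $G$ taken from the original noise, and $\delta=\phi(\eta)+o(1)$. Together with (19), this gives
$$\lim_{\eta\to0}\ \limsup_n\ |r(\lambda,\eta)-r(\lambda,0)|=0.\tag{20}$$

Fix $s>1$. By (18), (19) and Lemma 5(c),
$$\mathcal M_n\ge r(\lambda_s,0)-o(1)\ge r(0,0)/s-o(1).$$
For the upper bound, fix $\eta>0$. Lemma 7, (19) and Lemma 5(c) give $R(0,\eta)\le r(0,\eta)+C_\eta\lambda+o(1)$ for every $\lambda>0$. Therefore
$$R(0,0)\le R(0,\eta)\le r(0,\eta)+o(1)\le s\,r(\lambda_s,\eta)+o(1).$$
Letting $\eta\to0$ and using (20), we get $R(0,0)\le s\,r(0,0)+o(1)$. Letting $s\to1$ shows that both $\mathcal M_n$ and $R(0,0)$ equal $r(0,0)+o(1)$.

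**Asymptotic normality.** Take $\eta=0$. Let $\tilde e$ be the Bayes error in the $(L,\tau)$-regularized model with $D=\lambda I_d$, and let $\tilde\Gamma=\mathbb E[\tilde e\tilde e^\top]$. We call a quantity *negligible* if it vanishes on letting first $n\to\infty$, then $L\to\infty$ and $\tau\to0$, and finally $\lambda\to0$.

By Section 4.5 and Lemmas 4 and 5, the trace norm of $(\tilde\Gamma-Q_{0,0})/n$ is negligible. Hence so is $\mathbb E|x^\top(\tilde\Gamma-Q_{0,0})x|$.

The regularized Bayes estimator is a function of the original data and of independent noise. By the orthogonality property of conditional expectations,
$$\frac{\mathbb E\|\tilde e-e_\lambda\|^2}n=\frac{\mathrm{Tr}\,\tilde\Gamma}n-R(\lambda,0),\qquad\frac{\mathbb E\|e_0-e_\lambda\|^2}n=R(0,0)-R(\lambda,0).$$
Both quantities are negligible. So $\mathbb E\langle x,e_0-\tilde e\rangle^2=\mathbb E\|e_0-\tilde e\|^2/n$ is negligible for a fresh covariate $x$.

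It remains to compare the law of $\langle x,\tilde e\rangle$ given $x$ with $\mathcal N(0,x^\top\tilde\Gamma x)$. The former is a mixture of reflected centered posterior marginals. By Lemma 3 and convexity of $W_1$, the event $\{\|x\|\le L\}$ contributes $o(1)$ to the expected distance. Its complement contributes at most
$$2\lambda^{-1/2}\,\mathbb E[\|x\|\mathbf 1(\|x\|>L)]\le\frac{2}{L\sqrt\lambda}.$$
The left side of (3) is thus negligible. Since it does not depend on $L,\tau,\lambda$, it tends to $0$. ∎

### 5.4 Proofs of the corollaries

*Proof of Corollary 1.* Let $P'$ be the solution of (2) for Gaussian noise of variance $\sigma^2$. For that noise the Pitman estimator is least squares. So, by Theorem 1, the right side of (1) equals $\mathrm{Tr}(P'^{-1})/n+o(1)$.

If $f$ is not Gaussian, then $\mathcal I(v)>1/(\sigma^2+v)$ for all $v>0$. Lemma 5(b), applied to Gaussian noise, gives $T(P')\succeq P'+cI_d$. By Lemma 1, $P_n\succeq P'$, and hence
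$$P_n=T(P_n)\succeq T(P')\succeq P'+cI_d .$$
Since $P'\preceq\sigma^{-2}I_d$, it follows that $\mathrm{Tr}(P'^{-1})-\mathrm{Tr}(P_n^{-1})\ge c'd$.

If $\mathcal I(0)=\infty$, the lower gap follows from Lemma 5(a). Otherwise, the Blachman–Stam inequality [18] is strict for non-Gaussian $f$, so $\mathcal I(v)<1/(\mathcal I(0)^{-1}+v)$. Repeat the argument with the two roles exchanged, using Gaussian noise of variance $1/\mathcal I(0)$ and the bound $P_n\preceq\mathcal I(0)I_d$. ∎

*Proof of Corollary 2.* Fix $\lambda,\eta>0$. Let $v$ solve $\gamma=\lambda v+J_\eta(v)$, and put $p=\gamma/v=\lambda+\mathcal I_\eta(v)$. Write
$$Q=Q_{\lambda,\eta},\qquad q=x^\top Qx,\qquad q_0=\|x\|^2/p,\qquad W=(Q-I_d/p)^2Q^{-1}.$$
Since $\mathcal I_\eta\le1/\eta$, the matrices $Q$, $Q^{-1}$ and $W$ are bounded uniformly in $n$. By (16),
$$Q^{-1}-pI_d=n\,\mathbb E\big[(\mathcal I_\eta(q)-\mathcal I_\eta(v))xx^\top\big].$$
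Multiplying by $I_d/p-Q$ and taking traces gives
$$p\,\mathrm{T r}\,W=n\,\mathbb E\big[(q-q_0)(\mathcal I_\eta(v)-\mathcal I_\eta(q))\big].$$

We have $\|x\|^2\to\gamma$ in $L^1$, so $\mathbb E[\|x\|^2|\mathcal I_\eta(q_0)-\mathcal I_\eta(v)|]\to0$. Monotonicity of $J_\eta$ and the Cauchy–Schwarz inequality give
$$(q-q_0)\big(\mathcal I_\eta(q_0)-\mathcal I_\eta(q)\big)\le\mathcal I_\eta(q_0)\frac{(q-q_0)^2}q\le\mathcal I_\eta(q_0)\,x^\top Wx .$$
Hence $p\,\mathrm{Tr}\,W\le\mathcal I_\eta(v)\,\mathrm{Tr}\,W+o(n)$, that is, $\lambda\,\mathrm{Tr}\,W=o(n)$. It follows that $r(\lambda,\eta)\to v$.

Finally, $v\to J^{-1}(\gamma)$ as $(\lambda,\eta)\to(0,0)$. We conclude by (20), Lemma 5(c) and Theorem 1. ∎

*Proof of Corollary 3.* The function $\bar J$ is concave and nondecreasing, with $\bar J(0+)=0$ and $\bar J(\infty)=1$. Its value $\bar J(v)$ is the supremum of $\mathbb EJ(V)$ over positive variables $V$ with mean $v$ that take at most two values. By Markov's inequality, $\bar J(v)\le(1+J(2v))/2<1$, so $\bar J$ is strictly increasing. The lower bound now follows from (4) and Jensen's inequality.

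Conversely, let $v>\bar J^{-1}(\gamma)$, and choose such a $V$ with $\mathbb EJ(V)>\gamma$. Let $X=\sqrt{dV/v}\;U$, where $U$ is independent of $V$ and uniform on the unit sphere. This design is isotropic and satisfies Assumptions 1 and 2. By uniqueness and rotation invariance, $P_n$ is a multiple of the identity, so $q_n(X)=r(0,0)V/v$. By (4), $r(0,0)<v$ for large $n$. ∎

## 6. Conclusion

For log-concave noise and dimension proportional to the sample size, the equation $P=T(P)$ takes the place of the Fisher information matrix. It determines the minimax risk and the law of the optimal prediction error. The Gaussian perturbation in this equation comes from the posterior, so the covariates themselves need not resemble Gaussian vectors.

Three questions remain open. First, we do not know whether $J$ is concave for every log-concave density. By Corollary 3, this would make Gaussian covariates the easiest in our class for all such noises. Second, our proof uses log-concavity in an essential way, through the Poincaré inequality, and we do not know whether (5) holds without it. Third, by analogy with [3], one may ask whether the risk in Theorem 1 is attained by a convex M-estimator whose loss for observation $i$ depends on $q_n(X_i)$.

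## References

[1] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

[2] J. Barbier, N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probab. Theory Related Fields*, 2019.

[3] D. Bean, P. Bickel, N. El Karoui, B. Yu. Optimal M-estimation in high-dimensional regression. *PNAS*, 2013.

[4] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[5] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

[6] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 2009.

[7] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.

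[8] P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.

[9] D. Donoho, A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields*, 2016.

[10] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields*, 2018.

[11] N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.

[12] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 2005.

[13] P. Hall, K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.*, 1993.

[14] P. Huber. Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.*, 1973.

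[15] H. Jiang, Y. T. Lee, S. Vempala. A generalized central limit conjecture for convex bodies. *Geometric Aspects of Functional Analysis*, 2020.

[16] B. Klartag. A central limit theorem for convex sets. *Invent. Math.*, 2007.

[17] E. Lehmann, G. Casella. *Theory of Point Estimation*, 2nd ed. Springer, 1998.

[18] N. Blachman. The convolution inequality for entropy powers. *IEEE Trans. Inform. Theory*, 1965.

[19] Y. Li, Z. Fan, S. Sen, Y. Wu. Random linear estimation with rotationally-invariant designs: asymptotics at high temperature. *IEEE Trans. Inform. Theory*, 2024.

[20] C. Louart. Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control. arXiv:2109.02644.

[21] A. Montanari, B. Saeed. Universality of empirical risk minimization. *COLT*, 2022.

[22] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 2022. arXiv:1912.10754.

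[23] M. Payaró, D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory*, 2009.

[24] Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory*, 2016.

[25] G. Reeves, H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory*, 2019.

[26] G. Reeves, H. Pfister, A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. *ISIT*, 2018.

[27] V. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.*, 1978.

[28] C. Yaakoubi, C. Louart, M. Tiomoko, Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.

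[29] T. Zhang, C. Louart, M. Tiomoko, Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.
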